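# ON HORIBE'S DEVIATION BOUND FOR AN ADAPTIVE LEARNING PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A system which learns to classify patterns from randomly presented examples is itself in a random state at every moment. Convergence of the expected state therefore says little about the success of training, unless one also knows how far the state strays from its expectation.

Horibe [4] studied this question for Widrow's linear trainer, with stimuli drawn independently from a fixed distribution on a finite set. His principal result, Theorem 3, bounds the standard deviation of the state, at each time and in the limit, when the training constant satisfies a certain quadratic inequality. Its proof passes through six lemmas and a comparison of Frobenius roots.

In section 5 we prove this theorem, with the same constants and for the same range of parameters, from a one-line inequality. When the stimuli are read in reverse order, the state becomes a sum dominated term by term by a geometric series, and Horibe's bound is the triangle inequality for that sum. The same sum shows that the mean converges, which is a hypothesis in [4], and that the standard deviation has a limit, which is left unproved there. The devices used are classical, and their sources are given where they occur.

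Sections 3 and 4 give short proofs of the other two theorems of [4], whose numbering we keep. Section 5 depends only on section 2.

## 2. Formulation and definitions.

Let $F$ be a finite family of column vectors with $n$ components 0 or 1, called *stimuli*, divided into two classes $F^+$ and $F^-$. Members of $F$ are distinguished even if their components agree. Put $\xi(f)=1$ on $F^+$ and $\xi(f)=-1$ on $F^-$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

ASSUMPTION. The random stimuli $x, x_0, x_1,\dots$ are independent and have a common distribution on $F$.

DEFINITION 1. Fix a constant $\alpha>0$, a real *threshold* $\theta$, and a non-random *initial state* $w_0$. The *state* $w_t$ is determined by the rule of Widrow and Hoff [8],

$$w_{t+1}=w_t+\bigl(\xi(x_t)-\alpha(w_t'x_t-\theta)\bigr)x_t. \tag{1}$$

Equivalently,

$$w_{t+1}=z_t+B_tw_t,\qquad z_t=(\xi(x_t)+\alpha\theta)x_t,\qquad B_t=I-\alpha x_tx_t'. \tag{2}$$

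DEFINITION 2. The *mean square norm* of a random vector $u$ is $N(u)=\sqrt{E\|u\|^2}$. We put $\pi=N(z_0)$. The *mean* and the *standard deviation* of the state are $m_t=E(w_t)$ and $D_t=N(w_t-m_t)$, so that

$$D_t^2=N(w_t)^2-\|m_t\|^2. \tag{3}$$

DEFINITION 3. Put $A=E(xx')$ and $\tilde A=E((xx')^2)$. The least and the greatest eigenvalues of $A$ are denoted by $m$ and $\lambda(A)$, and the greatest eigenvalue of $\tilde A$ by $M$.

DEFINITION 4. The *solution space* $S(\theta)$ consists of the vectors $w$ such that $\xi(f)(w'f-\theta)>0$ for every $f\in F$.

## 3. Martinez's condition for the convergence of $m_t$.

The result of this section belongs to Martinez [6], and the argument is essentially that of [4]. Since $w_t$ is a function of $x_0,\dots,x_{t-1}$, it is independent of $B_t$. Thus (2) gives

$$m_{t+1}=E(z_0)+(I-\alpha A)m_t.$$

A change of $w_0$ by $d$ changes $m_t$ by $(I-\alpha A)^td$. A limit common to all initial states therefore requires $(I-\alpha A)^t\to0$, which means that all eigenvalues of the symmetric matrix $\alpha A$ lie in $(0,2)$. Conversely, if they do, the recurrence has the fixed point $m_\infty=(\alpha A)^{-1}E(z_0)$, and $m_t-m_\infty=(I-\alpha A)^t(w_0-m_\infty)\to0$. This proves:

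THEOREM 1. *The mean $m_t$ tends to a limit $m_\infty$ not depending on $w_0$ exactly when $A$ is positive definite and $0<\alpha<2/\lambda(A)$.*

## 4. Conditions for $m_\infty$ to be a solution.

As in [4], consider the homogeneous system in $w,v_1,v_2$:

$$w'f+v_1=0\quad(f\in F^+),\qquad w'f+v_2=0\quad(f\in F^-). \tag{4}$$

Let $V$ be the linear space of the pairs $(v_1,v_2)$ occurring in its solutions. The columns of Horibe's *s-matrix* span $V$, so its rank is $\dim V$.

Suppose that the conditions of Theorem 1 hold and that

$$(-\theta-1/\alpha,\ -\theta+1/\alpha)\in V. \tag{5}$$

Then some $w^*$ satisfies $(w^*)'f-\theta=\xi(f)/\alpha$ for all $f\in F$. This vector lies in $S(\theta)$, and by (1) no stimulus moves it. Since $m_\infty$ may be computed from the initial state $w^*$, we get $m_\infty=w^*\in S(\theta)$.

Condition (5) is automatic if $\dim V=2$. It also holds if $(s_1,s_2)\in V$, $s_1\ne s_2$, and $\alpha\theta=(s_1+s_2)/(s_1-s_2)$, for the pair in (5) is then $-2(s_1,s_2)/(\alpha(s_1-s_2))$. We thus obtain all cases of Horibe's second theorem, without his restriction to the uniform distribution:

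THEOREM 2. *Let $A$ be positive definite. Then $m_\infty\in S(\theta)$ in each of the following cases.*

(I) *$\dim V=2$, $\alpha=2/(\lambda-\mu)$ and $\theta=(\lambda+\mu)/2$, where $\lambda,\mu$ are any numbers with $\lambda-\mu>\lambda(A)$.*

(II) *$V$ contains a pair $(s_1,s_2)$ with $s_1\neq s_2$, $0<\alpha<2/\lambda(A)$, and $\theta=(s_1+s_2)/(\alpha(s_1-s_2))$.*

## 5. Standard deviation of $w_t$.

Let $1>\rho\geq M\alpha^2-2m\alpha+1$. If a random vector $u$ with $N(u)<\infty$ is independent of $x_j$, then by averaging over $x_j$ first we get

$$N(B_ju)^2=E\bigl[u'(I-2\alpha A+\alpha^2\tilde A)u\bigr]\leq\rho\,N(u)^2, \tag{6}$$

because $u'Au\geq m\|u\|^2$ and $u'\tilde Au\leq M\|u\|^2$. In particular $\rho\geq0$, and we put $q=\sqrt\rho$.

Now present the first $t$ stimuli in the order $x_{t-1},\dots,x_0$. This is the backward iteration familiar from the theory of random difference equations (Vervaat [7], Diaconis and Freedman [1]). By (2) the resulting state is

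$$\hat w_t=\bigl(z_0+B_0z_1+\cdots+B_0\cdots B_{t-2}z_{t-1}\bigr)+B_0\cdots B_{t-1}w_0. \tag{7}$$

It has the same distribution as $w_t$, since the stimuli are independent and identically distributed.

In each product in (7), every factor $B_j$ is independent of all that stands to its right. Removing these factors from the left by (6), we see that the terms have mean square norms at most

$$\pi,\quad q\pi,\quad\dots,\quad q^{t-1}\pi,\quad\text{and}\quad q^t\|w_0\|.$$

Hence

$$N(w_t)=N(\hat w_t)\leq\frac{1-q^t}{1-q}\,\pi+q^t\|w_0\|. \tag{8}$$

As $q<1$, the same estimates show that, in the complete norm $N$, the bracket in (7) is a partial sum of an absolutely convergent series not involving $w_0$, while the last term tends to zero. So $\hat w_t$ converges in mean square to the sum of that series, and both $m_t=E(\hat w_t)$ and $N(w_t)=N(\hat w_t)$ converge. By (3) and (8) we have proved:

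THEOREM 3. *Let $1>\rho\geq M\alpha^2-2m\alpha+1$. Then for every initial state $w_0$ and every $t\geq 0$ (with $0^0=1$),*

$$D_t^2\leq\left[(\sqrt\rho)^t\|w_0\|+\frac{1-(\sqrt\rho)^t}{1-\sqrt\rho}\,\pi\right]^2-\|m_t\|^2.$$

*Moreover $m_t$ and $D_t$ converge to limits not depending on $w_0$, and with $m_\infty=\lim m_t$,*

$$\lim_{t\to\infty}D_t^2\leq\left[\frac{\pi}{1-\sqrt\rho}\right]^2-\|m_\infty\|^2.$$

## 6. A note on the proof and on earlier work.

(a) Inequality (6) corresponds to Lemma 8 of [4], and the idea of combining it with the triangle inequality is Horibe's. Its direct verification replaces his Lemmas 3–8 and the theorem of Frobenius. We have not used the binary form of the stimuli, or the positivity of their probabilities. Nor have we used Theorem 1, so that the Assumption of section 2 and the inequality on $\rho$ are the only hypotheses.

(b) We know of no later proof of Theorem 3 as such. The closest later work concerns stochastic gradient methods with a constant step.

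Expanding the square as in (6) is standard there; see Lemma 2 of Jain et al. [5]. The forward version of (7), centred at the limiting mean, appears in [5] and in Durmus et al. [3]. To obtain a limiting variance, [5] separates the initial state from the noise, derives a recurrence for covariance matrices, proves that they increase, and bounds their traces. Dieuleveut, Durmus and Bach [2] instead prove convergence of the Markov chain in a Wasserstein distance.

These papers pursue finer estimates than Theorem 3, under their own conditions on the step. Our contribution is the observation that Theorem 3 needs no centring, no covariance recurrence and no metric on distributions. The uncentred sum (7) gives Horibe's constants and both limits at once.

(c) The single estimate (6) is no stronger than the theorem itself. Take $t=1$ and $w_0=su$ in Theorem 3, with $u$ a constant vector and $s>0$. By (3) the bound reads

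$$N(z_0+sB_0u)\leq sq\|u\|+\pi.$$

Dividing by $s$ and letting $s\to\infty$ gives (6) for constant $u$, and hence, by averaging, for independent $u$. Thus every proof of the theorem also establishes (6).

(d) The argument of section 5 applies unchanged to any $\rho<1$ which is at least the greatest eigenvalue of $I-2\alpha A+\alpha^2\tilde A$. For example, put $r=\max_{f\in F}\|f\|^2\leq n$. Since $(xx')^2=\|x\|^2xx'$, we have $u'\tilde Au\leq r\,u'Au$ for all $u$. So if $A$ is positive definite and $0<\alpha<2/r$, the conclusions of Theorem 3 hold with $\rho=1-\alpha(2-\alpha r)m$, whether or not $M\alpha^2-2m\alpha+1<1$.
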